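\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\cX}{\mathcal{X}}

\title{Private Release of Marginals on Small Databases via Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandrasekaran, Thaler, Ullman, and Wan proved that $k$-way marginal queries on $d$ binary attributes can be answered with differential privacy in time $\exp(o(d))$ per query, even when the database has only about $d^{0.51}$ rows. They designed a private online learner for multivariate polynomials of low degree and low weight, and then constructed such polynomials for the OR function.

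We give a short proof that needs neither step. We cut each record into $m$ fragments and replace it by all $r$-tuples of its fragments. On the new database, whose universe is small, the first $r$ moments of the fraction of fragments violating a marginal are ordinary counting queries. The unmodified private multiplicative weights mechanism answers them, and one fixed linear combination of the moments gives the marginal. The running time per query is
\[
\poly\Big(n,\ \min\Big\{\exp\big(d^{1-\Omega(1/\sqrt k)}\big),\ \exp(d/\log d)\Big\}\Big)
\]
on $n$ rows, which also improves the original $\log^{0.99}d$ to $\log d$. In addition, we prove their accompanying degree lower bound in a few lines, without linear programming duality.
\end{abstract}

\section{Introduction}

Let $D\in(\bits^d)^n$ be a database holding $d$ binary attributes for each of $n$ people. A \emph{$k$-way marginal} names a set $S\subseteq[d]$ of at most $k$ attributes and a pattern $\tau\in\bits^S$. Its value is the fraction of rows that agree with $\tau$ on $S$. We want to answer many such queries to within $\pm0.01$ under differential privacy~\cite{DMNS06}.

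The private multiplicative weights mechanism (PMW) of Hardt and Rothblum~\cite{HR10} answers $\ell$ queries using about $\sqrt d\log\ell$ rows, but it spends time $2^{\Theta(d)}$ on each. The algorithm of Thaler, Ullman, and Vadhan~\cite{TUV12} is much faster, but it needs $d^{O(\sqrt k)}$ rows. Chandrasekaran, Thaler, Ullman, and Wan~\cite{CTUW14} showed that time $2^{o(d)}$ is possible with almost as few rows as PMW uses. In this paper we show that their theorem follows by changing the database that PMW is run on.

\subsection{Our Results}

Logarithms are natural. Throughout, $d\ge2$, the number of queries is $\ell\ge2$, and the privacy parameters lie in the usual range $0<\eps\le1$, $0<\delta<1$.

\begin{theorem}\label{thm:main}
There is a constant $C$ such that the following holds whenever $1\le k\le d$ and
\[
n\ \ge\ C\,d^{0.51}\log\ell\,\log(1/\delta)/\eps .
\]
Some $(\eps,\delta)$-differentially private online algorithm answers $\ell$ adaptively chosen $k$-way marginals on $D\in(\bits^d)^n$ so that, with probability at least $0.99$, all answers have error at most $0.01$. Its running time per query is
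\[
\poly\Big(n,\ \min\Big\{\exp\big(d^{1-1/(C\sqrt k)}\big),\ \exp(d/\log d)\Big\}\Big).
\]
\end{theorem}

This is the main theorem of~\cite{CTUW14} (Theorem~1.1 there), with $\log d$ in place of $\log^{0.99}d$. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Source & Time per query & Rows needed\\
\hline
\cite{HR10,GRU12} & $\exp(O(d))$ & $\widetilde O(k\sqrt d)$\\
\cite{TUV12} & $d^{O(\sqrt k)}$ & $d^{O(\sqrt k)}$\\
\cite{CTUW14} & $\exp\big(O(\min\{d^{1-\Omega(1/\sqrt k)},\,d/\log^{0.99}d\})\big)$ & $O(kd^{0.51})$\\
Theorem~\ref{thm:main} & $\exp\big(O(\min\{d^{1-\Omega(1/\sqrt k)},\,d/\log d\})\big)$ & $O(kd^{0.51})$\\
\hline
\end{tabular}
\caption{Answering all $k$-way marginals to within $0.01$. The dependence on $n,\eps,\delta$ is suppressed.}
\label{tab}
\end{table}

\noindent\textbf{Remarks.}
\begin{enumerate}
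\item The proof gives the exponent $0.501$ in place of $0.51$. There are at most $(2d+1)^k$ distinct $k$-way marginals, so $O(kd^{0.51}\log(1/\delta)/\eps)$ rows suffice to release all of them. The same slack covers $1<\eps\le d^{0.009}$: run the algorithm with $\eps=1$.
\item The statement in~\cite{CTUW14} leaves the upper bound on $\eps$ implicit. The analysis of~\cite{GRU12} on which it relies assumes $\eps\le1$, and some bound is necessary. Indeed, for $n=1$ the $d$ one-way marginals reveal the row, which forces $0.99\le e^{\eps}2^{-d}+\delta$. This fails for $\delta=1/2$, $\eps=Cd^{0.51}\log d$, and large $d$.
\end{enumerate}

Chandrasekaran et al.\ also show that their polynomials have nearly the least possible degree. This result is independent of Theorem~\ref{thm:main}, and it too has a short proof. Let $\OR_d\colon\pmo^d\to\pmo$ equal $1$ at $(1,\dots,1)$ and $-1$ elsewhere, and let $|y|$ count the entries of $y$ equal to $-1$. The \emph{weight} $\|p\|$ of a polynomial $p$ is the sum of the absolute values of its coefficients.

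\begin{theorem}\label{thm:lower}
Let $1\le k\le d$, and let $\Delta$ be the least degree of a polynomial that is within $1/3$ of $\OR_k$ on all of $\pmo^k$. If $|p(y)-\OR_d(y)|\le1/6$ for all $y\in\pmo^d$ with $|y|\le k$, then
\[
\deg p\ \ge\ \frac{\Delta d}{ek}\,\big(6\|p\|\big)^{-1/\Delta}.
\]
In particular, if $k=O(\log d)$ and $\|p\|=d^{O(1)}$, then $\deg p\ge d^{1-O(1/\sqrt k)}$.
\end{theorem}

\subsection{Techniques}

PMW is slow because it keeps a weight for every possible record, so we make the records shorter. Cut a record $x$ into $m$ fragments, and let $u(x)$ be the fraction of them that contradict a given marginal. The marginal is the probability that $u(x)=0$ for a random row $x$.

The probability that $j$ independently chosen fragments of $x$ all contradict the marginal is $u(x)^j$. Hence a database of $r$-tuples of fragments, whose rows have only about $rd/m$ bits, contains the first $r$ moments of $u$ as counting queries. Since $u$ is either $0$ or between $1/m$ and $K/m$, where $K=\min\{k,m\}$, the first $r=O(\sqrt K)$ moments determine its mass at $0$ to constant accuracy.

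Each person now owns $m^r$ rows, so PMW must be run with $\eps/m^r$ in place of $\eps$. But the database has grown by the same factor, and the requirement of PMW involves $n$ and $\eps$ only through their product. The two factors cancel.

For comparison, the proof in~\cite{CTUW14} reduces marginals to monotone disjunctions and represents the database by a $d$-variate polynomial in the query. It then analyzes a multiplicative weights learner on signed monomials and fits it into the iterative database construction framework of~\cite{GRU12}. Finally, it bounds the degree and weight of two composed polynomials, one for each term of the minimum. Our proof replaces these steps by one counting identity and one univariate recurrence, and a single construction gives both terms.

The only result we quote for Theorem~\ref{thm:main} is the standard guarantee of PMW. This is the $2^{O(d)}$-time baseline that the theorem improves on, and it says nothing specific to marginals. The original proof likewise quotes its privacy analysis from~\cite{GRU12}.

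\subsection{Related Work}

\paragraph{Private Release of Marginals.}
Polynomial approximation was applied to marginals in~\cite{HRS12,TUV12}. We keep two ingredients of~\cite{CTUW14}, which builds in turn on Servedio, Tan, and Thaler~\cite{STT12}. These are the division of the attributes into blocks, and the use of a Chebyshev polynomial whose degree is the square root of the number of blocks that a query can meet. Our contribution is the database of fragment tuples, which turns these ingredients into a direct reduction to PMW.

\paragraph{Approximation Theory.}
Recovering the probability of an intersection of $K$ events from $O(\sqrt K)$ moments is the approximate inclusion--exclusion of Linial and Nisan~\cite{LN90}, and Lemma~\ref{lem:cheb} is a classical estimate. Esfandiari and Hajiaghayi~\cite[Section~11.6]{EH26}, working on agnostic learning, also take a polynomial in the \emph{fraction} of failed tests and use that powers of an average are averages of products.

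Tight degree--weight tradeoffs for OR on the whole cube appear in~\cite{BW17,HV22}; see also~\cite{BMTW19}. Lower bounds by random sampling of coordinates occur in that line of work, in the dual language of indistinguishable distributions. Our proof of Theorem~\ref{thm:lower} applies this idea directly to inputs of low Hamming weight.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:prelim} fixes definitions and states the guarantee of PMW. Section~\ref{sec:reduction} gives the reduction, and Section~\ref{sec:upper} completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differentially Private Online Algorithms}

A \emph{counting query} on a finite universe $\cX$ is a predicate $q\colon\cX\to\bits$. Its value on $D\in\cX^n$ is $q(D)=\frac1n\sum_{x\in D}q(x)$, where rows are counted with multiplicity. An online algorithm holds $D$ and answers queries from an analyst, who may choose each query after seeing the earlier answers.

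The algorithm is \emph{$(\alpha,\beta)$-accurate} for $\ell$ queries if, for every database and every analyst, all $\ell$ answers have error at most $\alpha$ with probability at least $1-\beta$. It is \emph{$(\eps,\delta)$-differentially private} if
\begin{equation}\label{eq:dp}
\Pr\nolimits_D[E]\ \le\ e^{\eps}\Pr\nolimits_{D'}[E]+\delta
\end{equation}
for every analyst, every event $E$ determined by the analyst's view, and all $D,D'$ that differ in one row. We count real arithmetic and noise sampling at unit cost.

\begin{fact}[Group privacy]\label{fact:group}
An $(\eps/N,\delta/(3N))$-differentially private algorithm satisfies~\eqref{eq:dp} for all $D,D'$ that differ in at most $N$ rows.
\end{fact}

\begin{proof}
Change the rows one at a time. The factors multiply to at most $e^\eps$, and the additive terms sum to at most $Ne^{\eps}\cdot\delta/(3N)\le\delta$.
\end{proof}

\subsection{Private Multiplicative Weights}

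We use the mechanism of~\cite{HR10}, with the bound proved by Gupta, Roth, and Ullman~\cite[Section~4 and Appendix~A]{GRU12}.

\begin{theorem}[\cite{HR10,GRU12}]\label{thm:pmw}
There is a constant $C_0$ with the following property. Let $\cX$ be a finite universe, let $\alpha,\beta\in(0,1)$, and suppose that
\[
n\eps\ \ge\ C_0\,\alpha^{-2}\sqrt{\log|\cX|}\;\log(\ell/\beta)\,\log(4/\delta).
\]
Then PMW on $\cX^n$ is $(\eps,\delta)$-differentially private, is $(\alpha,\beta)$-accurate for $\ell$ counting queries, and takes time $\poly(n,|\cX|)$ per query.
\end{theorem}

\section{From Moments to Private Data Release}\label{sec:reduction}

Fix integers $1\le m\le d$ and $r\ge1$, and put $K=\min\{k,m\}$. Partition $[d]$ into blocks $B_1,\dots,B_m$ of size at most $\lceil d/m\rceil$. A \emph{fragment} is a pair $(i,z)$ with $i\in[m]$ and $z\in\bits^{B_i}$. The fragments of a row $x$ are the $m$ pairs $(i,x|_{B_i})$. Let $\cX$ be the set of all $r$-tuples of fragments, so that
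\begin{equation}\label{eq:universe}
|\cX|\ \le\ \big(m\,2^{\lceil d/m\rceil}\big)^r .
\end{equation}
Form a database $\widehat D$ over $\cX$ by replacing each row of $D$ with all $N=m^r$ ordered $r$-tuples of its fragments, repetitions allowed.

A fragment $(i,z)$ \emph{violates} the $k$-way marginal $q=(S,\tau)$ if $z$ and $\tau$ disagree somewhere on $S\cap B_i$. Let $u_q(x)$ be the fraction of the fragments of $x$ that violate $q$. Since $S$ meets at most $K$ blocks,
\begin{equation}\label{eq:gap}
u_q(x)=0\ \text{ if }q(x)=1,\qquad u_q(x)\in[1/m,\,K/m]\ \text{ if }q(x)=0 .
\end{equation}
For $1\le j\le r$, let $q_j$ be the counting query on $\cX$ asking whether the first $j$ fragments of a tuple all violate $q$. Exactly a $u_q(x)^j$ fraction of the tuples coming from $x$ satisfy $q_j$. Therefore
\begin{equation}\label{eq:moments}
q_j(\widehat D)\ =\ \frac1n\sum_{x\in D}u_q(x)^j .
\end{equation}

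\begin{theorem}\label{thm:reduction}
Let $P(u)=1+\sum_{j=1}^rc_ju^j$ be given, with $\|P\|\le W$ and $|P(u)|\le1/200$ on $[1/m,K/m]$. Suppose that
\begin{equation}\label{eq:size}
n\eps\ \ge\ C_0\,(200W)^2\sqrt{\log|\cX|}\;\log(100r\ell)\,\log(12m^r/\delta).
\end{equation}
Then the algorithm below is $(\eps,\delta)$-differentially private, is $(0.01,0.01)$-accurate for $\ell$ $k$-way marginals, and takes time $\poly(n,|\cX|)$ per query.
\end{theorem}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm.} Start PMW on $\widehat D$ for $r\ell$ queries, with privacy parameters $\big(\frac{\eps}{N},\frac{\delta}{3N}\big)$ and accuracy parameters $\big(\frac1{200W},0.01\big)$.

\smallskip
Given a marginal $q$, ask PMW the queries $q_1,\dots,q_r$, receive answers $a_1,\dots,a_r$, and output $1+\sum_{j=1}^rc_ja_j$.
\end{minipage}}
\end{center}

\begin{proof}
The database $\widehat D$ has $nN$ rows and $(nN)(\eps/N)=n\eps$, so~\eqref{eq:size} is exactly the hypothesis of Theorem~\ref{thm:pmw}. The running time follows because $d,r,N\le|\cX|$.

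Changing one row of $D$ changes at most $N$ rows of $\widehat D$, and the outputs depend on the data only through PMW. So Fact~\ref{fact:group} gives privacy.

With probability at least $0.99$, every answer of PMW has error at most $1/(200W)$. In that case, by~\eqref{eq:moments}, the output on each $q$ is within $1/200$ of $\frac1n\sum_{x\in D}P(u_q(x))$. By~\eqref{eq:gap}, each term $P(u_q(x))$ is within $1/200$ of $q(x)$. The total error is at most $0.01$.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

It remains to choose $P$ and $m$. For $P$ we take a rescaled Chebyshev polynomial of the second kind.

\begin{lemma}\label{lem:cheb}
Let $r=\lfloor200\sqrt K\rfloor$. There is an explicit polynomial $P$ of degree $r$ with $P(0)=1$, with $|P(u)|\le1/200$ on $[1/m,K/m]$, and with $\|P\|\le(5m/K)^r$.
\end{lemma}

\begin{proof}
Put $\lambda=m/K\ge1$ and define
\[
p_{-1}=0,\qquad p_0=1,\qquad p_{j+1}(u)=2(1-\lambda u)\,p_j(u)-p_{j-1}(u).
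\]
By induction $p_j(0)=j+1$. Also $\|p_{j+1}\|\le4\lambda\|p_j\|+\|p_{j-1}\|$, so $\|p_j\|\le(5\lambda)^j$.

For $u\in[1/m,K/m]$, write $1-\lambda u=\cos\theta\in[0,1-1/K]$. Then $p_j(u)\sin\theta=\sin((j+1)\theta)$, since both sides obey the same recurrence with the same initial values. As $\sin^2\theta\ge1-\cos\theta\ge1/K$, we get $|p_r(u)|\le\sqrt K\le(r+1)/200$. Take $P=p_r/(r+1)$.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\delta\le0.99$. (Otherwise toss one biased coin, answer every query exactly with probability $0.99$, and answer nothing with probability $0.01$.) Let $c=10^6$ and
\[
s=\max\Big\{d^{1/(c\sqrt k)},\ \frac{\log d}{c}\Big\},\qquad m=\lfloor s^2\rfloor .
\]
Then $1\le s\le d^{1/c}$, and so $s^2/2\le m\le\sqrt d$. Apply Theorem~\ref{thm:reduction} with $r$ and $P$ from Lemma~\ref{lem:cheb} and with $W=(5m/K)^r$.

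\emph{Running time.} Since $m\le d/m$, the bound~\eqref{eq:universe} gives $|\cX|\le8^{rd/m}$. Since $r\le200\sqrt m$,
\[
\log|\cX|=O(d/s)=O\big(\min\{d^{1-1/(c\sqrt k)},\ d/\log d\}\big).
\]
This gives the stated time for every $C\ge c$.

\emph{Database size.} We check that $W=O(d^{400/c})$ for both values of $s$.
\begin{itemize}
\item Suppose $s=d^{1/(c\sqrt k)}$. The factor $(5/K)^r$ is bounded by an absolute constant, as it is at most $1$ once $K\ge5$. So $W=O(m^r)=O(s^{400\sqrt k})=O(d^{400/c})$.
\item Suppose $s=(\log d)/c$. With $v=\sqrt{m/K}$ we have $5v^2\le(ev)^2\le e^{2v}$. So $W\le e^{2vr}\le e^{400\sqrt m}\le d^{400/c}$.
\end{itemize}
Moreover $r\le200d^{1/c}$ and $m\le d^{2/c}$. Hence the right side of~\eqref{eq:size} is
\[
O\big(W^2\cdot\sqrt d\cdot r\log\ell\cdot rm\log(1/\delta)\big)
=O\big(d^{1/2+804/c}\log\ell\,\log(1/\delta)\big).
\]
Since $804/c<0.001$, condition~\eqref{eq:size} holds when $C$ is a large enough constant.
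\end{proof}

\paragraph{Comparison to~\cite{CTUW14}.}
The proof did not need the multivariate polynomials of~\cite[Theorem~1.3]{CTUW14}, but they can be read off from it. Replace $200$ by $800$ in Lemma~\ref{lem:cheb}, so that the estimate above becomes $W=O(d^{1600/c})$. The polynomial
\[
u(y)=\frac1m\sum_{i=1}^m\Big(1-\prod_{a\in B_i}\frac{1+y_a}2\Big)
\]
has weight at most $2$. So $2P(u(y))-1$ has weight at most $1+2^{r+1}W\le3W^2$ and degree $O(d/s)$, and it is within $1/400$ of $\OR_d(y)$ when $|y|\le k$. For large $d$, the weight is at most $d^{0.01}$ and the degree is at most $\min\{d^{1-1/(2c\sqrt k)},\,d/\log^{0.995}d\}$.

\section{Lower Bounds}\label{sec:lower}

The lower bound of~\cite[Theorem~1.4]{CTUW14} is proved by combining dual solutions of two linear programs into a dual solution of a third. We restrict the polynomial to $k$ random coordinates instead.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
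Replacing $y_a^2$ by $1$ increases neither degree nor weight, so write $p(y)=\sum_Sc_S\prod_{a\in S}y_a$. Let $t=\deg p$.

Fix $R\subseteq[d]$ of size $k$ and set the variables outside $R$ to $1$. The result, $\sum_Sc_S\prod_{a\in S\cap R}y_a$, is within $1/6$ of $\OR_k$ on all of $\pmo^R$. Deleting the terms with $|S\cap R|\ge\Delta$ leaves a polynomial of degree less than $\Delta$, which must err by more than $1/3$ somewhere. Hence
\[
\sum_{S:\ |S\cap R|\ge\Delta}|c_S|\ \ge\ \frac16\qquad\text{for every }R .
\]
A uniformly random $R$ contains a given set of size $\Delta$ with probability at most $(k/d)^\Delta$. Averaging over $R$, with a union bound over the $\Delta$-subsets of each $S$, gives
\[
\frac16\ \le\ \|p\|\binom t\Delta\Big(\frac kd\Big)^{\Delta}\ \le\ \|p\|\Big(\frac{etk}{\Delta d}\Big)^{\Delta}.
\]
This is the first claim. For the second, $\Delta=\Omega(\sqrt k)$ by the theorem of Nisan and Szegedy~\cite{NS94}, a fact that the original proof also quotes. So $(6\|p\|)^{1/\Delta}=d^{O(1/\sqrt k)}$. Finally, $ek/\Delta\le e^{O(\sqrt k)}\le d^{O(1/\sqrt k)}$ when $k=O(\log d)$.
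\end{proof}

\section{Discussion}

The speedup of~\cite{CTUW14} can be obtained entirely outside the private mechanism, by a fixed encoding of the rows and a fixed linear decoding of the answers.

\paragraph{Practical Considerations.}
An existing implementation of PMW can be used as it is, and each marginal costs only $r=O(\sqrt k)$ calls to it. We have not optimized the constants, which are far too large for practice.

\paragraph{Future Directions.}
Theorem~\ref{thm:lower} limits polynomial approximations; it is not a lower bound on the running time of private algorithms. Our reduction uses little about fragments beyond~\eqref{eq:gap} and~\eqref{eq:moments}. It would be interesting to know whether some other encoding of the rows gives a substantially smaller universe at the same database size.

\end{document}
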